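\documentclass[12pt,journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,bm,amsthm}
\DeclareMathOperator{\err}{err}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\bm 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\cS}{\mathcal{S}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\allowdisplaybreaks

\begin{document}
\title{Sharp Limits on the Robustness of\\ Product Gradient Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Product gradient codes, introduced by Sakorikar and Wang, are Kronecker products of smaller gradient codes. For the components studied so far, the worst-case error of the product is comparable to that of its components. We ask whether this holds for all components, and show that it does not. Suppose that two binary codes with constant load and redundancy tolerate straggler fractions $t_1$ and $t_2$ with error $\eps$. If $\eps=0$, their product has zero error up to the straggler fraction $\tau=t_1t_2$. As $\eps\to0$, however, the largest possible error at straggler fraction $\delta\le 3\tau/4$ converges to $\delta/(9-8\delta/\tau)$. We determine this limit for every $\delta$. For $m$ components, the limit has slope exactly $(\frac{m-1}{m+1})^2$ at $\delta=0$, so a product of many nearly exact codes can be almost as bad as no coding. For real-valued encoding matrices the loss is larger: the guaranteed number of tolerated stragglers is exactly the sum of those of the components.
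\end{abstract}

\section{Introduction}
Large learning tasks are usually split among many workers, and an iteration can be held up by a few slow ones, called \emph{stragglers}. \emph{Gradient coding}~\cite{Tandon} addresses this by giving each data piece to several workers, so that the sum of all gradients can be computed from the workers that respond. Exact recovery requires a redundancy larger than the number of stragglers. Much of the later work therefore considers \emph{approximate} recovery, using expander graphs~\cite{Raviv,Glasgow}, random graphs~\cite{Charles}, balanced incomplete block designs (BIBDs)~\cite{Kadhe}, and real-valued random matrices~\cite{Jiang}. In this paper, performance is measured by the squared error under the worst set of stragglers of a given size.

Good codes are known only for limited parameters. To enlarge the supply, Sakorikar and Wang~\cite{SW} proposed \emph{product gradient codes}, whose encoding matrix is the Kronecker product of two existing ones. They analyzed products of fractional repetition codes (FRCs), BIBD codes and Soft BIBD codes, and found that a product of BIBD codes performs comparably to its components. Exact codes also behave well: the fractions of stragglers that they tolerate multiply, as for classical product codes~\cite{Elias}.

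These facts suggest a general question: \emph{If we know only that the component codes have small worst-case error, how large can the worst-case error of their product be?} One might expect the answer to vanish with the errors of the components. We show that it does not.

In Section~\ref{sec:binary}, we treat the binary codes with constant load and redundancy considered in~\cite{SW}. For two components, we find the exact answer, as their errors vanish, at every straggler fraction (Theorem~\ref{thm:two}). It is always at least one ninth of the error of an uncoded system. For example, a code can have error below $10^{-100}$ with $99\%$ stragglers while its Kronecker square has error above $10^{-3}$ with $1\%$ stragglers. For $m$ components, the sharp constant $1/9$ becomes $(\frac{m-1}{m+1})^2$ (Theorem~\ref{thm:many}). The failure requires decoding vectors of norm at least of order $\eps^{-1/2}$, where $\eps$ is the error of the components, and this order suffices (Theorem~\ref{thm:gain}).

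In Section~\ref{sec:real}, we allow encoding matrices with entries of both signs. If the components tolerate $s_1,\dots,s_m$ stragglers with small error, then so does their product with $s_1+\dots+s_m$ stragglers. One more straggler can raise the normalized error to nearly $1$ (Theorem~\ref{thm:real}).

\section{Problem Formulation}
We write $[n]=\{1,\dots,n\}$ and identify vectors with functions on their index sets. The all-one vector is $\one$, and $\one_{\cS}$ is the indicator of a set $\cS$. We denote by $\E\bm y$ the average of the entries of $\bm y$, and use the \emph{normalized} norm $\|\bm y\|=(\E\bm y^2)^{1/2}$. The quantities $\bm v^T\bm y$ and $\|\bm v\|_1=\sum_j|\bm v(j)|$ are not normalized. Other products of vectors are entrywise.

\subsection{Gradient Coding}
A gradient code with $k$ data pieces and $n$ workers is a $k\times n$ matrix $G$. Worker $j$ returns the combination of gradients given by column $j$. For a set of stragglers $\cS\subseteq[n]$ and a real number $s\ge0$, let
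\[
e(G,\cS)=\min_{\bm v:\ \bm v=0\text{ on }\cS}\|G\bm v-\one\|^2,
\qquad
\err(G,s)=\max_{|\cS|\le s}e(G,\cS).
\]
For integer $s$, this is the normalized worst-case squared error of~\cite{SW}.

We call $G$ \emph{regular} if its entries are non-negative, its columns have a common sum $l>0$, and its rows have a common sum $r$. The binary regular matrices are the $(n,k,l,r)$-GCs of~\cite{SW}. For regular $G$, put $\bar G=G/r$. Jensen's inequality and $nl=kr$ give
\begin{equation}\label{eq:contract}
\bar G\one=\one,\qquad \|\bar G\bm v\|\le\|\bm v\|\quad\text{for all }\bm v.
\end{equation}
Taking $\bm v=\one_{\cS}$ shows that simply ignoring the stragglers achieves $\err(G,\delta n)\le\delta$. The uncoded system $G=I_n$ attains equality when $\delta n$ is an integer.

\begin{definition}
A regular code $G$ is \emph{$(t,\eps)$-robust} if, for every set $\cS$ of at most $tn$ stragglers, some $\bm v$ vanishing on $\cS$ satisfies $\|\bar G\bm v-\one\|^2\le\eps$. Equivalently, $\err(G,tn)\le\eps$. It is $(t,\eps)$-robust \emph{with gain $\Lambda$} if $\bm v$ can always be chosen with $\|\bm v\|\le\Lambda$.
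\end{definition}

Our lower bounds use the usual dual certificate for least squares. Let $G^*=G^T/k$, and note that $(G_1\otimes G_2)^*=G_1^*\otimes G_2^*$.

\begin{lemma}\label{lem:dual}
If $\bm y\neq\bm 0$ and $G^*\bm y$ is supported on $\cS$, then $e(G,\cS)\ge(\E\bm y)^2/\|\bm y\|^2$.
\end{lemma}
\begin{IEEEproof}[\bf Proof]
If $\bm v$ vanishes on $\cS$, then $\E[\bm y\,(G\bm v)]=\bm v^TG^*\bm y=0$. Hence $|\E\bm y|=|\E[\bm y(\one-G\bm v)]|\le\|\bm y\|\,\|G\bm v-\one\|$.
\end{IEEEproof}

\subsection{Product Gradient Codes}
Let $m\ge2$, and let $G_i$ have $n_i$ workers for $i\in[m]$. The product code $G=G_1\otimes\dots\otimes G_m$ has $n=n_1\cdots n_m$ workers, which form the grid $[n_1]\times\dots\times[n_m]$. An \emph{$i$-line} of a grid is obtained by varying coordinate $i$ and fixing the others. Throughout, we fix
\[
\bm t=(t_1,\dots,t_m)\in(0,1)^m,\qquad \tau=t_1\cdots t_m,\qquad \delta\in(0,1).
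\]
Our question concerns the quantity
\[
F_m(\delta;\bm t)=\lim_{\eps\downarrow0}\ \sup\ \err(G_1\otimes\dots\otimes G_m,\ \delta n),
\]
where the supremum is over binary regular codes of all sizes such that $G_i$ is $(t_i,\eps)$-robust. The limit exists by monotonicity in $\eps$.

\subsection{Existing Results}\label{sec:existing}
Three kinds of guarantee are available for product codes.

The first is for exact components. Suppose that $\err(G_i,s_i)=0$ for $i=1,2$, and that fewer than $(s_1+1)(s_2+1)$ workers straggle. Then at most $s_1$ of the $2$-lines contain more than $s_2$ stragglers. We can decode the other $2$-lines with $G_2$ and combine the results with $G_1$. This is the classical argument for product codes~\cite{Elias}. By induction, a product of $m$ exact codes tolerates $\prod_i(s_i+1)-1$ stragglers. In particular, setting $\eps=0$ in the definition of $F_m$ would give zero for all $\delta\le\tau$.

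The second consists of the formulas and bounds in~\cite[Theorems 3--7]{SW}, which use the structure of FRC, BIBD and Soft BIBD components.

The third is spectral. A square regular code with largest singular values $\sigma_1\ge\sigma_2$ satisfies $\err(G,\delta n)\le(\sigma_2/\sigma_1)^2\delta/(1-\delta)$~\cite{Raviv}. The ratio $\sigma_2/\sigma_1$ of a product is the largest ratio among its components, so products of good expanders are robust.

None of these applies when only the errors of the components are known, and to our knowledge $F_m$ has not been studied. A discontinuity between zero error and arbitrarily small error is known in coded matrix multiplication, where it helps the designer~\cite{Jeong}. Here it helps the adversary.

Our construction borrows two ideas. The first is the multiplication of polynomially shared secrets~\cite{BGW}. Its closest use for product codes is the observation of Kalachev and Panteleev~\cite[Remark 2]{KP} that, for two codes with mutually orthogonal parity checks, the identity matrix obstructs robust testability of the product. The second is distance amplification by a sparse map, in the spirit of~\cite{ABNNR}.

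\section{Products of Binary Gradient Codes}\label{sec:binary}
We first state the results of this section. Define the continuous increasing function
\[
f(x)=\begin{cases}
\dfrac{x}{9-8x}, & 0\le x\le 3/4,\\[8pt]
\left(1-\sqrt{1-x}\right)^2, & 3/4\le x\le1,\\[2pt]
x, & x\ge1.
\end{cases}
\]

\begin{theorem}\label{thm:two}
For two components,
\[
F_2(\delta;\bm t)=\tau f(\delta/\tau).
\]
Moreover, any regular $(t_i,\eps_i)$-robust codes $G_1,G_2$, binary or not, satisfy
\begin{equation}\label{eq:ub-two}
\err(G_1\otimes G_2,\delta n)\le\left(\sqrt{\tau f(\delta/\tau)}+\sqrt{\eps_1}+\sqrt{\eps_2}\right)^2 .
\end{equation}
\end{theorem}

\begin{theorem}\label{thm:many}
Let $\rho_m=\left(\frac{m-1}{m+1}\right)^2$. For every $m\ge2$,
\[
\rho_m\delta\ \le\ F_m(\delta;\bm t)\ \le\ \rho_m\delta+(1-\rho_m)\,\delta\min\left\{1,(\delta/\tau)^{1/(m-1)}\right\}.
\]
In particular, $F_m(\delta;\bm t)/\delta\to\rho_m$ as $\delta\to0$.
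\end{theorem}

When the $t_i$ are equal, both lower bounds are obtained with Kronecker powers $G_1=\dots=G_m$. Since $\rho_m\to1$, the guarantee for many components approaches the uncoded error $\delta$. The next theorem shows how large the decoding vectors must be for the failure to occur.

\begin{theorem}\label{thm:gain}
Let $m=2$ and $\delta\le\tau$.
\begin{enumerate}
\item If $G_i$ is regular and $(t_i,\eps_i)$-robust for $i=1,2$, and $G_1$ is so with gain $\Lambda$, then
\[
\err(G_1\otimes G_2,\delta n)\le\left(\sqrt{\eps_1}+\Lambda\sqrt{\eps_2}\right)^2 .
\]
\item For every $F<F_2(\delta;\bm t)$, there is a constant $C$ with the following property. For every $\eps\in(0,1)$, there are binary regular codes $G_i$ that are $(t_i,\eps)$-robust with gain $C\eps^{-1/2}$ and satisfy $\err(G_1\otimes G_2,\delta n)\ge F$.
\end{enumerate}
\end{theorem}

Thus a gain of $o(\eps^{-1/2})$ in either component makes the error of the product vanish with $\eps$, while a gain of $O(\eps^{-1/2})$ in both does not.

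\subsection{Decoding Along Lines}
In this section we prove the upper bounds. Let $G_i$ be regular and $(t_i,\eps_i)$-robust, and let $G$ be their product. Fix a set $\cS$ of stragglers. Our bounds are non-decreasing in $\delta$, so we may assume that $|\cS|=\delta n>0$. Call an $i$-line \emph{light} if it contains at most $t_in_i$ stragglers, and \emph{heavy} otherwise.

\begin{lemma}\label{lem:line}
Let $\bm h\in\R^n$ be constant on every $i$-line and zero on every heavy $i$-line. Then some $\bm v$ vanishing on $\cS$ satisfies $\|\bar G(\bm v-\bm h)\|\le\sqrt{\eps_i}\,\|\bm h\|$.
\end{lemma}
\begin{IEEEproof}[\bf Proof]
For each light $i$-line $\ell$, choose $\bm v_\ell\in\R^{n_i}$ vanishing on the stragglers of $\ell$ with $\|\bar G_i\bm v_\ell-\one\|^2\le\eps_i$. Set $\bm v=\bm h(\ell)\bm v_\ell$ on $\ell$, and $\bm v=0$ on heavy $i$-lines. Applying $\bar G_i$ to $\bm v-\bm h$ along coordinate $i$ gives $\bm h(\ell)(\bar G_i\bm v_\ell-\one)$ on light lines and zero on heavy lines. The result has norm at most $\sqrt{\eps_i}\|\bm h\|$. By~\eqref{eq:contract}, applying the remaining factors does not increase the norm.
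\end{IEEEproof}

The key observation is that the lines in all directions can be decoded separately and then added with a common weight $u\in[0,1]$. Let $\delta_jn$ be the number of stragglers that lie on exactly $j$ light lines, and let
\[
\Psi(u)=\sum_{j=0}^m(1-ju)^2\delta_j .
\]
Let $\bm h_i$ equal $u$ on the light $i$-lines and zero elsewhere, and let $\bm v_i$ be given by Lemma~\ref{lem:line}. Put $\bm w=\one-\sum_i\bm h_i$. The vector $\bm v=\sum_i\bm v_i+\bm w(\one-\one_{\cS})$ vanishes on $\cS$, and
\[
\bar G\bm v-\one=\sum_i\bar G(\bm v_i-\bm h_i)-\bar G(\bm w\one_{\cS}).
\]
Since $\|\bm w\one_{\cS}\|^2=\Psi(u)$, we obtain
\begin{equation}\label{eq:master}
\sqrt{e(G,\cS)}\le\sqrt{\Psi(u)}+\sum_{i=1}^m\sqrt{\eps_i}\qquad\text{for all }u\in[0,1].
\end{equation}

To optimize this bound for two components, we need the following calculation, which is proved in Appendix~\ref{app:calc}.

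\begin{lemma}\label{lem:calc}
Let $0<x<1$ and $0\le z\le 1-\sqrt{1-x}$. Put $\mu=z(1-z)$ and $c=x-2z+z^2$. Then $2x-3z+z^2>0$, and
\[
H_x(z):=x-\frac{2(x-z)^2}{2x-3z+z^2}=z^2+\frac{\mu c}{2c+\mu}.
\]
The maximum of $H_x(z)$ over this range of $z$ is $f(x)$.
\end{lemma}

\begin{IEEEproof}[\bf Proof of the upper bound in Theorem~\ref{thm:two}]
Let $x=\delta/\tau$. If $x\ge1$, then \eqref{eq:ub-two} follows from~\eqref{eq:master} with $u=0$. Suppose that $x<1$.

Let $a_in$ be the number of stragglers on heavy $i$-lines, and put $z=(a_1+a_2)/(2\tau)\le x$. At most a fraction $a_i/t_i$ of the $i$-lines are heavy. Every $1$-line meets every $2$-line in one point, so
\begin{equation}\label{eq:d0}
\delta_0\le a_1a_2/\tau\le\tau z^2 .
\end{equation}
Double counting gives $a_1+a_2=2\delta_0+\delta_1$. Therefore
\begin{equation}\label{eq:d12}
\delta_1=2\tau z-2\delta_0,\qquad\delta_2=\tau x-2\tau z+\delta_0 .
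\end{equation}
Since $\delta_2\ge0$, we have $x-2z+z^2\ge0$, and hence $z\le1-\sqrt{1-x}$. Now
\begin{align*}
\min_{u\in[0,1]}\Psi(u)
&\stackrel{(a)}{=}\min_{u\in\R}\left[\delta_0+(1-u)^2\delta_1+(1-2u)^2\delta_2\right]\\
&\stackrel{(b)}{\le}\tau\min_{u\in\R}\left[x-4u(x-z)+u^2(4x-6z+2z^2)\right]\\
&=\tau H_x(z)\stackrel{(c)}{\le}\tau f(x).
\end{align*}
Here $(a)$ holds because the quadratic has a minimizer in $[1/2,1]$, $(b)$ uses~\eqref{eq:d12} and then~\eqref{eq:d0}, and $(c)$ is Lemma~\ref{lem:calc}. Together with~\eqref{eq:master}, this proves~\eqref{eq:ub-two}, and hence $F_2(\delta;\bm t)\le\tau f(\delta/\tau)$.
\end{IEEEproof}

\begin{IEEEproof}[\bf Proof of the upper bound in Theorem~\ref{thm:many}]
Take $u=2/(m+1)$. Then $(1-ju)^2\le\rho_m$ for $1\le j\le m$, so $\Psi(u)\le\rho_m\delta+(1-\rho_m)\delta_0$.

The Loomis--Whitney inequality~\cite{LW} states that a subset of an $m$-dimensional grid that meets a fraction $\alpha_i$ of the $i$-lines, for each $i$, occupies at most a fraction $(\prod_i\alpha_i)^{1/(m-1)}$ of the grid. The stragglers counted by $\delta_0$ meet only heavy lines, and at most a fraction $\delta/t_i$ of the $i$-lines are heavy. Thus $\delta_0\le\delta(\delta/\tau)^{1/(m-1)}$. Also $\delta_0\le\delta$. The bound follows from~\eqref{eq:master} as $\eps_i\to0$.
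\end{IEEEproof}

\begin{IEEEproof}[\bf Proof of Theorem~\ref{thm:gain}, part 1]
The $2$-lines are indexed by $[n_1]$. Since $\delta\le\tau$, at most $t_1n_1$ of them are heavy. Choose $\bm w\in\R^{n_1}$ vanishing on their indices, with $\|\bar G_1\bm w-\one\|^2\le\eps_1$ and $\|\bm w\|\le\Lambda$. The vector $\bm h=\bm w\otimes\one$ satisfies $\|\bar G\bm h-\one\|\le\sqrt{\eps_1}$. Apply Lemma~\ref{lem:line} to $\bm h$ with $i=2$, and use the triangle inequality.
\end{IEEEproof}

\subsection{Construction of the Component Codes}
The decoder above uses only the individual non-stragglers and the sums along light lines. We now construct components for which, on certain straggler sets, essentially nothing else is useful. These sets are described by the following objects.

\begin{definition}
A \emph{pattern} is a set $\cS_0\subseteq[\nu]^m$, for some $\nu\ge1$, together with a nonzero function $Y:[\nu]^m\to\R$ that is supported on $\cS_0$ and sums to zero along every line not contained in $\cS_0$. Its \emph{size} is $|\cS_0|/\nu^m$, and its \emph{value} is $(\E Y)^2/\|Y\|^2$.
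\end{definition}

\begin{lemma}\label{lem:realize}
Suppose that a pattern has size $x<\delta/\tau$ and value $V>0$. Then there is a constant $C$ such that, for every $\eps\in(0,1)$, there are binary regular codes $G_i$ that are $(t_i,\eps)$-robust with gain $C\eps^{-(m-1)/2}$ and satisfy
\[
\err(G_1\otimes\dots\otimes G_m,\delta n)\ge\tau V .
\]
If the $t_i$ are equal, then the codes can be taken equal.
\end{lemma}

Each component is a perturbed FRC. Every worker trades a small part of its own data for a sample of all the data. Subtracting the results of workers in one cluster then reveals the full gradient sum, at the price of large decoding coefficients. We add a few rows that this decoder either cancels or barely notices, but that prevent the same subtraction from being carried out in two coordinates at once.

The proof needs three lemmas. The first is the secret-sharing identity mentioned in Section~\ref{sec:existing}. Let $\bm p_j\in\R^N$ be given by $\bm p_j(w)=w^j$ for $w\in[N]$. The vectors $\bm p_0,\dots,\bm p_{N-1}$ form a basis.

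\begin{lemma}\label{lem:diag}
Let $s_1,\dots,s_m$ be positive integers and $N=s_1+\dots+s_m+1$. There is a tensor
\[
D=\sum_{j_1,\dots,j_m=0}^{N-1}D_{j_1\cdots j_m}\,\bm p_{j_1}\otimes\dots\otimes\bm p_{j_m}
\]
supported on the diagonal $\{(w,\dots,w):w\in[N]\}$ such that $D_{0\cdots0}=1$, and every other nonzero coefficient has $j_i\in[N-1-s_i]$ for some $i$.
\end{lemma}

The proof is in Appendix~\ref{app:diag}. Used directly with two equal components, this identity would restrict us to $t_i<1/2$. The next lemma, proved in Appendix~\ref{app:amp}, removes the restriction.

\begin{lemma}\label{lem:amp}
For all positive integers $L$ and $d$, there are a finite set $W$ and rational vectors $\bm\phi_0,\dots,\bm\phi_{2d}\in[-1,1]^W$, each with sum zero, such that the following hold.
\begin{enumerate}
\item The restrictions of $\one,\bm\phi_0,\dots,\bm\phi_d$ to any set of at least $2^{1-L}|W|$ coordinates are linearly independent.
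\item There are real numbers $c_{jj'}$, equal to zero unless $j\in[d]$ or $j'\in[d]$, such that
\[
M=\bm\phi_0\otimes\bm\phi_0+\sum_{j,j'=0}^{2d}c_{jj'}\,\bm\phi_j\otimes\bm\phi_{j'}
\]
is nonzero on at most a fraction $L^2/(2d+1)$ of $W\times W$.
\end{enumerate}
\end{lemma}

The last lemma converts fractional data assignments into binary ones. Let $P$ be a regular $k\times n$ matrix with rational entries in $[0,1]$, and let $b$ be a common multiple of their denominators. Define a binary matrix $P^{[b]}$ as follows. Its rows are the pairs $(a,\pi)$, where $a\in[k]$ and $\pi$ is a permutation of $[b]$. Its columns are the pairs $(\omega,j)\in[n]\times[b]$. The corresponding entry is $1$ if and only if $\pi(j)\le bP(a,\omega)$.

\begin{lemma}\label{lem:binary}
The matrix $P^{[b]}$ is regular, its row sum is $b$ times that of $P$, and averaging an entry over $\pi$ gives $P(a,\omega)$.

Suppose that, for every set of at most $tn$ stragglers, $P$ has a decoding vector $\bm v$ with $\|P\bm v-\one\|\le\alpha$ and $\|\bm v\|_1\le K$. Then, for every set of at most $tnb$ stragglers, $P^{[b]}$ has a decoding vector $\bm v'$ with
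\[
\|P^{[b]}\bm v'-\one\|\le\alpha+\frac{K}{2\sqrt{\gamma b}},\qquad
\max|\bm v'|\le\frac{K}{\gamma b},\qquad\text{where }\gamma=1-\frac{tn}{\lfloor tn\rfloor+1}>0 .
\]
\end{lemma}

The proof is in Appendix~\ref{app:binary}.

\begin{IEEEproof}[\bf Proof of Lemma~\ref{lem:realize}]
\emph{Step 1: Parameters.} Let $(\cS_0,Y)$ be the pattern. We make the following choices in order.
\begin{itemize}
\item Choose an integer $q\ge2$ and multiples $q_i\le q$ of $\nu$ such that $q_i/q>t_i$ and $\tau'x<\delta$, where $\tau'=\prod_i(q_i/q)$. Take the $q_i$ equal if the $t_i$ are equal.
\item Choose $L$ such that $2^{1-L}\le1-t_iq/q_i$ for all $i$.
\item Choose $d$ such that $\tau'x+\binom m2L^2/N\le\delta$, where $N=2d+1$. Let $W,\bm\phi_j,c_{jj'},M$ be given by Lemma~\ref{lem:amp}.
\item Choose a rational $\theta\in(0,1)$ such that $(1-\theta)^m\tau'>\tau$.
\end{itemize}
Two rational parameters $\kappa\in(0,1]$ and $\eta\in(0,1/2]$ remain free. Below, $C$ denotes constants that may depend on the choices above, but not on $\kappa$, $\eta$ or $\eps$.

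Extend $Y$ and $\cS_0$ periodically to the box $[q_1]\times\dots\times[q_m]$, and call the results $Y'$ and $\cS'$. Set $Y'=0$ on the rest of $[q]^m$. Then
\begin{equation}\label{eq:blow}
|\cS'|/q^m=\tau'x,\qquad(\E Y')^2/\|Y'\|^2=\tau'V .
\end{equation}

\emph{Step 2: The fractional codes.} Fix $i$. We define a matrix $P_i$ whose columns are indexed by $\Omega=[q]\times W$, and we call $\{a\}\times W$ \emph{cluster} $a$. Suppressing the dependence on $i$, put
\[
\bm\chi_j=\one_{[q_i]}\otimes\bm\phi_j,\qquad
\bm g=\eta(\one+\bm\chi_0),\qquad
\zeta_j=\begin{cases}1,&j\in[d],\\ \kappa\eta,&\text{otherwise.}\end{cases}
\]
There are two kinds of rows:
\begin{align*}
\text{main row }a:&\quad \one_{\{a\}\times W}(\one-\bm g)+\bm g/q, && a\in[q],\\
\text{auxiliary row }(j,\pm):&\quad (\one\pm\zeta_j\bm\chi_j)/q, && 0\le j\le2d .
\end{align*}
We repeat the rows so that each main row makes up a fraction $(1-\theta)/q$ of the matrix, and each auxiliary row a fraction $\theta/(2N)$. All entries are rational and lie in $[0,1]$. Each $\bm\chi_j$ sums to zero on every cluster, so every row has sum $|W|$. Every column has average $1/q$. Hence $P_i$ is regular.

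\emph{Step 3: Each component is robust.} Suppose that at most $t_iq|W|$ columns straggle. One of the first $q_i$ clusters then contains at most $t_iq|W|/q_i$ stragglers, so it has at least $2^{1-L}|W|$ non-stragglers. By part 1 of Lemma~\ref{lem:amp}, some $\bm v$ supported on these non-stragglers satisfies
\[
\bm v^T\one=q,\qquad \bm v^T\bm\chi_0=q(1-\eta)/\eta,\qquad \bm v^T\bm\chi_j=0\quad(j\in[d]).
\]
There are finitely many possible sets of non-stragglers, and $\eta$ appears only on the right-hand side of this system. We may therefore take $\|\bm v\|_1\le C/\eta$.

Now $\bm v^T\bm g=q$ and $\bm v^T(\one-\bm g)=0$. Since $\bm v$ is supported on one cluster, $P_i\bm v$ equals $1$ on every main row. On row $(j,\pm)$ it equals $1\pm\zeta_j\bm v^T\bm\chi_j/q$. This is $1$ for $j\in[d]$, and is within $\kappa\eta\|\bm v\|_1$ of $1$ otherwise. Thus
\begin{equation}\label{eq:robust}
\|P_i\bm v-\one\|\le C\kappa,\qquad\|\bm v\|_1\le C/\eta .
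\end{equation}
The error bound does not depend on $\eta$.

\emph{Step 4: Vectors in the range of $P_i^*$.} Say that a vector has \emph{cost} at most $K$ if it equals $P_i^*\bm y$ for some $\bm y$ with $\|\bm y\|\le K$. We use the same term for $P=P_1\otimes\dots\otimes P_m$. Cost bounds add under sums and multiply under Kronecker products.

The vector equal to $\pm Nq/(\theta\zeta_j)$ on the copies of row $(j,\pm)$, and zero elsewhere, is mapped by $P_i^*$ to $\bm\chi_j$. Hence
\begin{equation}\label{eq:cost-chi}
\operatorname{cost}(\bm\chi_j)\le C\quad(j\in[d]),\qquad
\operatorname{cost}(\bm\chi_j)\le C/(\kappa\eta)\quad(0\le j\le 2d).
\end{equation}
For $\bm u\in\R^q$, let $R_0\bm u$ equal $q\bm u(a)/(1-\theta)$ on the copies of main row $a$, and zero on the auxiliary rows. Define linear maps $R$ and $A$ by
\[
R\bm u=R_0\bm u-q\eta(\E\bm u)\one,\qquad (A\bm u)(a,w)=\bm u(a)\big(1-\bm g(a,w)\big).
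\]
We have $P_i^*R_0\bm u=A\bm u+(\E\bm u)\bm g$ and $P_i^*\one=\one/q$. Therefore
\begin{equation}\label{eq:key}
P_i^*R\bm u=A\bm u+\eta(\E\bm u)\bm\chi_0 .
\end{equation}
Combining~\eqref{eq:cost-chi} and~\eqref{eq:key} gives
\begin{equation}\label{eq:cost-A}
\operatorname{cost}(A\bm u)\le C\|\bm u\|/\kappa .
\end{equation}

\emph{Step 5: The product is not robust.} Let $\cS\subseteq\Omega^m$ consist of the workers $((a_1,w_1),\dots,(a_m,w_m))$ for which either $(a_1,\dots,a_m)\in\cS'$, or $M(w_i,w_{i'})\ne0$ for some $i<i'$. By~\eqref{eq:blow} and the choice of $d$, at most a fraction $\delta$ of the workers belong to $\cS$.

For $T\subseteq[m]$, let $Y'_T$ be the average of $Y'$ over the coordinates in $T$. Expanding~\eqref{eq:key} in every coordinate gives
\[
P^*R^{\otimes m}Y'=\sum_{T\subseteq[m]}X_T,\qquad
X_T=\eta^{|T|}\Big(\bigotimes_{i\in T}\bm\chi_0\Big)\otimes\Big(\Big(\bigotimes_{i\notin T}A\Big)Y'_T\Big),
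\]
where each factor is placed in its own coordinate.

The term $X_\emptyset$ is supported on $\cS$ because $Y'$ is supported on $\cS'$. Suppose that $X_{\{i\}}$ is nonzero at a worker whose clusters are $\bm a=(a_1,\dots,a_m)$. Then $a_i\le q_i$, and $Y'$ has nonzero sum along the $i$-line through $\bm a$. By the definition of a pattern, $\bm a\in\cS'$. So $X_{\{i\}}$ is also supported on $\cS$.

We correct the remaining terms. For $|T|\ge2$, let $i<i'$ be the two smallest elements of $T$. Form $X'_T$ from $X_T$ by replacing the factor $\bm\chi_0\otimes\bm\chi_0$ in coordinates $i,i'$ with $\sum_{j,j'}c_{jj'}\bm\chi_j\otimes\bm\chi_{j'}$. Then $X_T+X'_T$ contains the factor $M(w_i,w_{i'})$, so it is supported on $\cS$.

To bound the cost of $X'_T$, expand $Y'_T$ in the standard basis. Each nonzero summand has $|T|$ factors of the form $\bm\chi_j$, and \emph{at least one of them has $j\in[d]$}. Its other $m-|T|$ factors have the form $A\bm u$. By~\eqref{eq:cost-chi} and~\eqref{eq:cost-A}, $X'_T=P^*\bm y_T$ for some $\bm y_T$ with
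\[
\|\bm y_T\|\le C\eta^{|T|}(\kappa\eta)^{-(|T|-1)}\kappa^{-(m-|T|)}=C\eta\kappa^{1-m}.
\]
Put $\bm y=R^{\otimes m}Y'+\sum_{|T|\ge2}\bm y_T$ and $\bm y_0=R_0^{\otimes m}Y'$. Then $P^*\bm y$ is supported on $\cS$, and $\|\bm y-\bm y_0\|\le C\eta\kappa^{1-m}$. The vector $\bm y_0$ does not depend on $\kappa$ or $\eta$. It satisfies $\E\bm y_0=q^m\E Y'$ and $\|\bm y_0\|^2=q^{2m}(1-\theta)^{-m}\|Y'\|^2$, so~\eqref{eq:blow} gives
\[
(\E\bm y_0)^2/\|\bm y_0\|^2=(1-\theta)^m\tau'V>\tau V .
\]
Set $\eta=\eta_0\kappa^{m-1}$, where $\eta_0\in(0,1/2]$ is a sufficiently small rational constant. By continuity, $(\E\bm y)^2/\|\bm y\|^2\ge\tau V$ for every $\kappa$.

\emph{Step 6: Binary codes.} Choose a rational $\kappa$ of order $\sqrt\eps$ so that the first bound in~\eqref{eq:robust} is at most $\sqrt\eps/2$. Let $G_i=P_i^{[b]}$, with the same $b$ for all $i$. By Lemma~\ref{lem:binary}, $G_i$ is $(t_i,\eps)$-robust once $b$ is large enough. Its row sum is $b|W|$, so its gain is at most $b|W|\max|\bm v'|\le C/\eta\le C\eps^{-(m-1)/2}$.

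Finally, regard $\bm y$ as a function on the rows of $G=G_1\otimes\dots\otimes G_m$ that does not depend on the permutations. Its mean and norm are unchanged. Averaging over the permutations shows that the entry of $G^*\bm y$ at $((\omega_1,j_1),\dots,(\omega_m,j_m))$ equals $(P^*\bm y)(\omega_1,\dots,\omega_m)$. Thus $G^*\bm y$ is supported on at most a fraction $\delta$ of the workers, and Lemma~\ref{lem:dual} completes the proof.
\end{IEEEproof}

\subsection{Error of the Constructed Products}
It remains to find patterns that match the upper bounds. Fix rational numbers $z\in(0,1)$ and $c\in(0,(1-z)^m]$. Choose $\nu$ so that $\nu'=(1-z)\nu$ and $\nu''=c\nu'/(1-z)^m$ are integers. Call a coordinate of a point in $[\nu]^m$ \emph{marked} if it exceeds $\nu'$. Let
\[
\Gamma=\left\{\bm a\in[\nu']^m:\ (a_1+\dots+a_m)\bmod\nu'\in\{0,\dots,\nu''-1\}\right\},
\]
and let $\cS_0$ consist of $\Gamma$ and all points with a marked coordinate.

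The set $\Gamma$ occupies a fraction $c$ of the grid. The points with exactly one marked coordinate occupy a fraction $m\mu$, where $\mu=z(1-z)^{m-1}$. Let $\sigma$ be the fraction of points with at least two marked coordinates. With $\alpha=(m-1)c/(mc+\mu)$, define
\[
Y(\bm a)=\begin{cases}
1,&\text{if at least two coordinates are marked,}\\
\alpha,&\text{if exactly one coordinate is marked,}\\
-\alpha\mu/c,&\text{if }\bm a\in\Gamma,\\
0,&\text{otherwise.}
\end{cases}
\]
A line with a marked fixed coordinate is contained in $\cS_0$. Every other line contains $z\nu$ points with one marked coordinate and $\nu''$ points of $\Gamma$. Its sum is $z\nu\alpha-\nu''\alpha\mu/c=0$. Hence $(\cS_0,Y)$ is a pattern.

We have $\E Y=\sigma+\alpha(m-1)\mu$ and $\|Y\|^2=\sigma+\alpha^2\mu(mc+\mu)/c$, and these are equal by the choice of $\alpha$. The size and value of the pattern are therefore
\begin{equation}\label{eq:pattern}
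x=\sigma+m\mu+c,\qquad V=\sigma+\frac{(m-1)^2\mu c}{mc+\mu}.
\end{equation}

\begin{IEEEproof}[\bf Proof of the lower bound in Theorem~\ref{thm:two} and of Theorem~\ref{thm:gain}, part 2]
Let $m=2$, and suppose first that $\delta\le\tau$. Take rational numbers $0<x<\delta/\tau$ and $0<z<1-\sqrt{1-x}$, and set $c=x-2z+z^2$. Then $0<c\le(1-z)^2$ and $\sigma=z^2$. By~\eqref{eq:pattern} and Lemma~\ref{lem:calc}, the pattern has size $x$ and value $H_x(z)$. Since $H_x$ and $f$ are continuous, this value can be made arbitrarily close to $f(\delta/\tau)$. Lemma~\ref{lem:realize} now gives both $F_2(\delta;\bm t)\ge\tau f(\delta/\tau)$ and part 2 of Theorem~\ref{thm:gain}.

If $\delta>\tau$, let $t_i'=t_i^{\ln\delta/\ln\tau}\in(t_i,1)$, so that $\prod_it_i'=\delta$. A $(t'_i,\eps)$-robust code is also $(t_i,\eps)$-robust. Hence $F_2(\delta;\bm t)\ge F_2(\delta;\bm t')\ge\delta f(1)=\delta$.
\end{IEEEproof}

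\begin{IEEEproof}[\bf Proof of the lower bound in Theorem~\ref{thm:many}]
Replacing $\bm t$ by $\bm t'$ as above, we may assume that $\delta\le\tau$. Take a rational $z\in(0,1/2]$ and $c=\mu\le(1-z)^m$. By~\eqref{eq:pattern},
\[
x=\sigma+(m+1)\mu,\qquad V=\sigma+\rho_m(m+1)\mu\ge\rho_mx .
\]
Also $x=1-(1-z)^{m-1}(1-2z)$, which increases continuously from $0$ to $1$ on $[0,1/2]$. Let $x$ approach $\delta/\tau$ from below, and apply Lemma~\ref{lem:realize}.
\end{IEEEproof}

\begin{remark}
The constant $1/9$ has a simple picture. On a large $\nu\times\nu$ grid, straggle one row, one column and a diagonal, so that $x\approx3/\nu$. Put $Y=1$ on the row and the column, and $Y=-1$ on the diagonal. Every other row and column sums to zero. Since $\E Y\approx x/3$ and $\|Y\|^2\approx x$, the value is about $x/9$.
\end{remark}

\section{Products of Real-Valued Gradient Codes}\label{sec:real}
Regularity keeps the error of a product below $\delta$. We now allow arbitrary real encoding matrices, as in the original model of~\cite{Tandon}. Recall from Section~\ref{sec:existing} that a product of exact codes tolerates $\prod_i(s_i+1)-1$ stragglers. For nearly exact codes, the guarantee is only additive.

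\begin{theorem}\label{thm:real}
Let $s_1,\dots,s_m$ be positive integers, and let $s=s_1+\dots+s_m$.
\begin{enumerate}
\item All real matrices $G_1,\dots,G_m$ satisfy
\[
\err(G_1\otimes\dots\otimes G_m,s)\le\sum_{i=1}^m\err(G_i,s_i).
\]
\item For every $\eps>0$, there are real $2s\times(s+1)$ matrices $G_i$ such that $\err(G_i,s_i)\le\eps$ for all $i$, while
\[
\err(G_1\otimes\dots\otimes G_m,s+1)\ge1-\eps .
\]
\end{enumerate}
\end{theorem}

\begin{IEEEproof}[\bf Proof of Theorem~\ref{thm:real}]
Write $G$ for the product. For part 1, split a set $\cS$ of at most $s$ stragglers into sets $\cS_i$ with $|\cS_i|\le s_i$. Let $\bm v_i$ be an optimal decoding vector for $G_i$ when the stragglers are the $i$-th coordinates of the points of $\cS_i$. Its error $e_i$ is at most $\err(G_i,s_i)\le1$. The vector $\bm v=\bm v_1\otimes\dots\otimes\bm v_m$ vanishes on $\cS$. Since $G_i\bm v_i$ is an orthogonal projection of $\one$, we have $\E[G_i\bm v_i]=\|G_i\bm v_i\|^2=1-e_i$. Therefore
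\[
\|G\bm v-\one\|^2=1-\prod_i(1-e_i)\le\sum_ie_i .
\]

For part 2, let $N=s+1$ and $\kappa,\eta\in(0,1)$. The rows of $G_i$ are indexed by $(j,\pm)$ with $j\in[s]$, and are given by
\[
\bm p_0\pm\zeta_{ij}\bm p_j,\qquad
\zeta_{ij}=\begin{cases}1/\eta,&j\le s-s_i,\\ \kappa,&j>s-s_i.\end{cases}
\]
On any $s-s_i+1$ non-stragglers, the Vandermonde system $\bm v^T\bm p_0=1$, $\bm v^T\bm p_j=0$ $(j\in[s-s_i])$ has a solution. This solution does not depend on $\kappa$ or $\eta$. Hence $\err(G_i,s_i)\le C\kappa^2$, where $C$ depends only on $s$. Fix $\kappa$ with $C\kappa^2\le\eps$.

Let $\bm y_{i0}=\one$. For $j\in[s]$, let $\bm y_{ij}$ equal $\pm s/\zeta_{ij}$ on row $(j,\pm)$ and zero elsewhere. Then $G_i^*\bm y_{ij}=\bm p_j$ for $0\le j\le s$. With $D$ as in Lemma~\ref{lem:diag}, put
\[
\bm y=\sum_{j_1,\dots,j_m}D_{j_1\cdots j_m}\,\bm y_{1j_1}\otimes\dots\otimes\bm y_{mj_m}.
\]
Then $G^*\bm y=D$ is supported on the $s+1$ diagonal workers. The term with all $j_i=0$ equals $\one$. Every other nonzero term has a factor of norm $O(\eta)$, and all factors stay bounded as $\eta\to0$. Thus $\bm y\to\one$, and Lemma~\ref{lem:dual} gives the claim for small $\eta$.
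\end{IEEEproof}

\section{Conclusion}
We have shown that a small worst-case error is not preserved by Kronecker products of gradient codes. For two nearly exact binary regular components, we determined the largest possible error at every straggler fraction. For $m$ components, we determined its slope $(\frac{m-1}{m+1})^2$ at zero. For real-valued components, the guaranteed straggler tolerance is exactly additive. A component intended for a product should therefore be judged by the size of its decoding vectors as well as by its error.

Our binary examples are very large, and we have not tried to minimize their size. The exact value of $F_m(\delta;\bm t)$ for $m\ge3$ remains open.

\appendices

\section{Proof of Lemma~\ref{lem:calc}}\label{app:calc}
Let $z_0=1-\sqrt{1-x}$. On $[0,z_0]$, the numbers $\mu$ and $c$ are non-negative and not both zero. We have
\[
x-z=\mu+c>0,\qquad 2x-3z+z^2=2c+\mu>0,\qquad x-z^2=2\mu+c .
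\]
The two expressions for $H_x$ agree because $(2\mu+c)(2c+\mu)-2(\mu+c)^2=\mu c$. Differentiating,
\[
H_x'(z)=\frac{2(x-z)\big(x-(3-2x)z\big)}{(2x-3z+z^2)^2}.
\]
So the maximum is attained at $\min\{z_*,z_0\}$, where $z_*=x/(3-2x)$. Since $1-z_*=3(1-x)/(3-2x)$, the condition $z_*\le z_0$ reads $9(1-x)\ge(3-2x)^2$, that is, $x\le3/4$. In that case,
\[
x-z_*=\frac{2x(1-x)}{3-2x},\qquad 2x-3z_*+z_*^2=\frac{x(1-x)(9-8x)}{(3-2x)^2},
\]
and the maximum is $x-8x(1-x)/(9-8x)=x/(9-8x)$. Otherwise the maximum is at $z_0$, where $c=0$, and it equals $z_0^2$.

\section{Proof of Lemma~\ref{lem:diag}}\label{app:diag}
For $w\in[N]$, let $\lambda_w=\prod_{w'\in[N]\setminus\{w\}}w'/(w'-w)\neq0$. By Lagrange interpolation,
\begin{equation}\label{eq:lagrange}
\sum_{w=1}^N\lambda_wg(w)=g(0)\qquad\text{for every polynomial $g$ of degree at most }N-1 .
\end{equation}
Let $D$ equal $\lambda_w^{1-m}$ at $(w,\dots,w)$ and zero off the diagonal. Let $\bm p_0',\dots,\bm p'_{N-1}$ be the basis dual to $\bm p_0,\dots,\bm p_{N-1}$. Then
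\[
D_{j_1\cdots j_m}=\sum_w\lambda_w^{1-m}\prod_i\bm p'_{j_i}(w).
\]

Fix $i$. By~\eqref{eq:lagrange}, the vectors $(\lambda_wg(w))_w$ with $\deg g\le s_i$ are orthogonal to $\bm p_1,\dots,\bm p_{N-1-s_i}$. They form a space of dimension $s_i+1$, which is therefore the whole orthogonal complement. Hence, for $j\notin[N-1-s_i]$, we can write $\bm p'_j(w)=\lambda_wg_{ij}(w)$ with $\deg g_{ij}\le s_i$. Moreover, $g_{ij}(0)=(\bm p_j')^T\bm p_0$, which is $1$ for $j=0$ and $0$ otherwise.

Now suppose that $j_i\notin[N-1-s_i]$ for every $i$. The product of the polynomials $g_{ij_i}$ has degree at most $N-1$, so~\eqref{eq:lagrange} gives
\[
D_{j_1\cdots j_m}=\sum_w\lambda_w\prod_ig_{ij_i}(w)=\prod_ig_{ij_i}(0).
\]
This is $1$ if all $j_i$ are zero, and $0$ otherwise.

\section{Proof of Lemma~\ref{lem:amp}}\label{app:amp}
Let $N=2d+1$, $\Xi=\{\pm1,\dots,\pm L2^L\}$ and $W=[N]^L\times\Xi$. Define a linear map $B:\R^N\to\R^W$ by
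\[
(B\bm u)(w_1,\dots,w_L,\xi)=\beta\sum_{i=1}^L\xi^{2i-1}\bm u(w_i),
\]
and put $\bm\phi_j=B\bm p_j$. Here $\beta>0$ is rational and small enough that the entries of $\bm\phi_0,\dots,\bm\phi_{2d}$ lie in $[-1,1]$. Each $\bm\phi_j$ is odd in $\xi$, so it has sum zero.

For part 1, a nontrivial combination of $\one,\bm\phi_0,\dots,\bm\phi_d$ has the form $\alpha\one+B\bm u$, where $\bm u$ lists the values of a polynomial of degree at most $d$. If this polynomial is zero, then $\alpha\neq0$ and the combination vanishes nowhere. Otherwise $\bm u$ has at most $d$ zeros, so $\bm u(w_1)=\dots=\bm u(w_L)=0$ for less than a fraction $2^{-L}$ of the tuples. For every other tuple, the combination is a nonconstant polynomial in $\xi$ of degree at most $2L-1$. It then vanishes on less than a fraction $2^{-L}$ of $\Xi$. In total there are fewer than $2^{1-L}|W|$ zeros, which proves part 1.

For part 2, take $D$ from Lemma~\ref{lem:diag} with $m=2$ and $s_1=s_2=d$, and let $M=(B\otimes B)D$. Its expansion has the required form, with $c_{00}=0$ and $c_{jj'}=D_{jj'}$ otherwise. Since $D$ is diagonal, $M$ vanishes at a pair of points unless their tuples satisfy $w_i=w'_{i'}$ for some $i,i'\in[L]$. This happens for at most a fraction $L^2/N$ of the pairs.

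\section{Proof of Lemma~\ref{lem:binary}}\label{app:binary}
Row $(a,\pi)$ has exactly $bP(a,\omega)$ ones among the columns $(\omega,j)$, $j\in[b]$. For fixed $a,\omega,j$, the entry is $1$ for a fraction $P(a,\omega)$ of the permutations. These two facts give the first assertion.

Now let at most $tnb$ columns straggle. Call $\omega$ \emph{lost} if fewer than $\gamma b$ of its $b$ copies are non-stragglers. At most $\lfloor tn\rfloor$ indices are lost, since otherwise there would be more than $(1-\gamma)b(\lfloor tn\rfloor+1)=tnb$ stragglers. Let $\bm v$ be the given decoding vector of $P$ that vanishes on the lost indices. For every other $\omega$, divide $\bm v(\omega)$ equally among its $b_\omega\ge\gamma b$ non-straggling copies. This defines $\bm v'$, and $\max|\bm v'|\le K/(\gamma b)$.

Let $Z_\omega(a,\pi)$ be the fraction of these $b_\omega$ copies whose entry in row $(a,\pi)$ is $1$. For fixed $a$ and uniformly random $\pi$, it is the mean of $b_\omega$ binary values sampled without replacement. Its expectation is $P(a,\omega)$, and its variance is at most $1/(4b_\omega)$. Since
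\[
(P^{[b]}\bm v')(a,\pi)-(P\bm v)(a)=\sum_{\omega\text{ not lost}}\bm v(\omega)\big(Z_\omega(a,\pi)-P(a,\omega)\big),
\]
the triangle inequality bounds the norm of the left-hand side by $K/(2\sqrt{\gamma b})$. Adding $\|P\bm v-\one\|\le\alpha$ completes the proof.

\end{document}
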